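# Limits of Explicit Results for the Non-Preemptive Two-Level Priority Queue with Unequal Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algebraic degrees are determined for the stable M/M/$c$ queue with two non-preemptive priority levels and unequal service rates. The joint queue-length generating functions always generate an extension of degree $2^c$. They have a rational parametrization only if $c=1$, or if $c=2$ and the rates satisfy an explicit relation. For $c\ge2$ and algebraically independent rates, the no-wait probability has degree exactly $\binom{N}{c-1}$, where $N=(4c-5)2^{c-1}+1$, and its Galois group is $S_N$. Under the same assumptions, no wait-conditional joint probability and neither mean waiting time can be expressed by radicals. A two-server example with integer rates is given.

*MSC:* Primary 90B22; secondary 60K25, 12F10.

## 1. Introduction

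This paper asks how far the closed-form solution of the non-preemptive M/M/$c$ priority queue can be extended when the two priority levels have different service rates. Such differences are usual in applications, where urgent and routine clients need different kinds of service.

High-priority and low-priority clients arrive in Poisson streams of rates $\lambda_1,\lambda_2>0$. Their service times are exponential with rates $\mu_1,\mu_2>0$. A freed server takes a high-priority client if one is waiting, and service is never interrupted. We write

$$\lambda\equiv\lambda_1+\lambda_2,\qquad \rho_i\equiv\lambda_i/\mu_i,\qquad \rho\equiv\rho_1+\rho_2,\qquad \omega\equiv\mu_1-\mu_2,$$

and assume stability, $\rho<c$, throughout. The no-wait probability is denoted by $P_{\rm NW}$. Let $f(n,m)$ be the probability that $n$ low-priority and $m$ high-priority clients are waiting, given that all servers are busy, and let $f_{\rm lo}(n)$ be its low-priority marginal. The associated probability generating functions (PGFs) are $g_m(p)\equiv\sum_nf(n,m)p^n$ and $g_{\rm lo}(p)\equiv\sum_nf_{\rm lo}(n)p^n$.

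Explicit multi-server results have largely been confined to $\mu_1=\mu_2$. Cobham [5] found the mean waiting times, Cohen [6] the PGFs, and Davis [8] the waiting-time distributions. Zuk and Kirszenblat [15] obtained $f(n,m)$ itself. Their solution rests on three facts:

- $P_{\rm NW}$ is a rational function of the rates.
- The PGFs involve a single square root, which leads to quadratic recurrences.
- A change of variable removes that root, which leads to their R-integrals and to finite formulas in radicals.

They later treated more priority levels [16] and gave other closed forms [17], still with a common service rate. The extension to unequal rates is proposed at the end of [15].

For unequal rates, Gail, Hantler and Taylor [9] solved a matrix equation for the PGF by analysing its singularities. Miller [12] and Kao and Narayanan [11] gave matrix algorithms. Wang, Baron and Scheller-Wolf [14] treated the preemptive model. We know of no earlier result that determines the algebraic degree of the non-preemptive solution or excludes a formula in radicals. Galois theory has been used to exclude such formulas in geometric optimization [3] and graph drawing [4].

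We show that all three facts break down at two servers, and we determine by how much. Whenever $\mu_1\ne\mu_2$, the $g_m$ require $c$ independent square roots. For $c\ge2$, no change of variable removes them, apart from one exceptional family with $c=2$ (Result 1).

The main result concerns *generic* rates, meaning that $\lambda_1,\lambda_2,\mu_1,\mu_2$ are algebraically independent over $\mathbb Q$. Almost all rates are generic, so any general formula must cover them. For $c\ge2$, the degree of $P_{\rm NW}$ over $\mathbb K\equiv\mathbb Q(\lambda_1,\lambda_2,\mu_1,\mu_2)$ is then exactly

$$d_c\equiv\binom{N}{c-1}=2^{c^2+O(c)},\qquad N\equiv(4c-5)2^{c-1}+1. \tag{1}$$

| $c$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $N$ | 7 | 29 | 89 | 241 |
| $d_c$ | 7 | 406 | 113,564 | 137,085,620 |

Even when radicals are allowed freely, $P_{\rm NW}$, every $f(n,m)$ and both mean waiting times still have degree $d_c$ (Result 3). The key observation is that the equation for the boundary probabilities describes the intersection of one fixed plane curve with a line that moves freely with the rates.

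## 2. Non-Preemptive Priority Queue

The reduction in this section is, in substance, that of [9]. We derive it in the form needed later, encoding the server state in a polynomial in the manner of Anick, Mitra and Sondhi [1].

The chain is ergodic by Foster's criterion, since the expected work has drift $\rho-c$ when all servers are busy. Let $x^ky^j$ record $k$ high-priority and $j$ low-priority clients in service. For $i<c$, the stationary probabilities with $i$ busy servers make up a form $Q_i(x,y)$ of degree $i$. Those with all servers busy, weighted by $z^mp^n$, make up a form $F(z,p)$ of degree $c$. Its value at $x=y=1$ is

$$G(z,p)=(1-P_{\rm NW})\sum_m g_m(p)z^m .$$

Let us introduce

$$\Gamma\equiv\mu_1x\partial_x+\mu_2y\partial_y,\qquad \delta\equiv\mu_1\partial_x+\mu_2\partial_y,\qquad \Lambda\equiv\lambda_1x+\lambda_2y,$$

together with $s\equiv\lambda_2(1-p)$ and $\sigma\equiv\lambda_1(1-z)+s$. We put $Q\equiv Q_{c-1}$ and $h\equiv\delta F(0,0)$, and define $U$ by $\delta F(0,p)=h+pU$. With $Q_{-1}=0$, the balance equations read

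$$(\lambda+\Gamma)Q_i=\Lambda Q_{i-1}+\delta Q_{i+1}\quad(0\le i\le c-2),\qquad (\lambda+\Gamma)Q=\Lambda Q_{c-2}+h, \tag{2}$$

$$[z(\sigma+\Gamma)-x\delta]F=\Psi\equiv(zy-px)U+z\Lambda Q-xh. \tag{3}$$

Summing (2) at $x=y=1$ gives $h(1,1)=\lambda Q(1,1)$. It then follows from (3) that $G(1,p)=U(1,1)/\lambda_2$. Since the mean number of busy servers is $\rho$, we have

$$\mathcal M\equiv\frac1{c-\rho}\sum_{i<c}(c-i)Q_i(1,1)=1,\qquad \mathcal N\equiv\sum_{i<c}Q_i(1,1)=P_{\rm NW}. \tag{4}$$

The stationary probabilities are continuous in the rates. Indeed, any pointwise limit of stationary laws is a summable solution of the limiting balance equations, and (4) fixes its scale.

### 2.1. Kernel Equations

For a form $P$, let $P^{[j]}(\theta)$ be the $j$th Taylor coefficient of $P(1,y)$ at $y=\theta$, with $P^{[-1]}\equiv0$. From now on, $k\equiv c-j$. Set $\theta(z)\equiv\mu_2/(\mu_1-\omega z)$. The operator in (3) has eigenforms $x^k(y-\theta x)^j$, for $0\le j\le c$, with eigenvalues

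$$H_j(z)=z(\sigma+c\mu_2)-k(\mu_1-\omega z)=-\lambda_1z^2+(\lambda_1+s+k\mu_1+j\mu_2)z-k\mu_1. \tag{5}$$

Consequently,

$$G(z,p)=\sum_{j=0}^c(1-\theta)^j\,\frac{\Psi^{[j]}(\theta)}{H_j(z)}. \tag{6}$$

Let $|p|\le1$ and $j<c$. By Rouché's theorem, $H_j$ has one zero $z_j\neq0$ in the closed unit disc and one zero $z_j^+$ outside it. In the borderline case $j=0$, $p=1$, the zeros are $1$ and $c/\rho_1$. The only zero of $H_c$ in the disc is $0$. Since $\operatorname{Re}\sigma\ge0$, the first form of (5) shows that $\mu_1-\omega z_j\ne0$. Hence the $z_j$ are distinct, and $\theta_j\equiv\theta(z_j)$ is finite.

Setting $z=z_j$ in (3) yields $c$ linear equations for the $c$ coefficients of $U$:

$$(p-z_j\theta_j)\,U^{[j]}(\theta_j)-z_jU^{[j-1]}(\theta_j)=(z_j\Lambda Q-h)^{[j]}(\theta_j),\qquad 0\le j<c. \tag{7}$$

The factor $p-z_0\theta_0$ is common to the whole of row $0$, so we write the determinant as $(p-z_0\theta_0)\chi$. The equation $H_0(z_0)=0$ implies

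$$(c-\rho_1z_0)(p-z_0\theta_0)=(p-1)\,z_0\theta_0\,(c-\rho_1z_0-\rho_2p). \tag{8}$$

Thus the common factor vanishes in the closed disc only at $p=1$, where its zero is simple.

As $p\to-\infty$, we have $z_j\to0$ and $\theta_j\to\mu_2/\mu_1$. The matrix of (7), divided by $p$, then tends to a unit triangular matrix. Therefore $\chi\not\equiv0$, and the continuation of $U$ is $O(1/p)$.

### 2.2. Trial Solutions

Now let $Q$ be an arbitrary complex form of degree $c-1$, and denote the true one by $Q^*$. The first $c-1$ equations of (2) determine $Q_0,\dots,Q_{c-2}$, because their matrix is the generator of a finite chain killed when $c-1$ servers become busy. The last equation determines $h$. Then (7) determines $U$, and (3) determines $F$. All of these, as well as $\mathcal M$ and $\mathcal N$, are linear in $Q$.

The right side of row $0$ vanishes at $p=1$. In the closed disc, $U$ can therefore have poles only at zeros of $\chi$.

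Wherever $U$ is holomorphic, so is $F$ for $|z|\le1$. To see this, note that the determinant $\prod_jH_j$ has simple zeros at $z=z_j$ and $z=0$. At $z=z_j$, the form $\Psi$ lies in the range of the operator by (7). At $z=0$, it does so because $\delta$ is onto. The numerators in Cramer's rule thus vanish at all these points. Setting $z=0$ in (3) also recovers $\delta F(0,p)=h+pU$.

If $U$ has no pole in the closed disc, we obtain an absolutely summable solution of the balance equations. This must be a multiple of the stationary law. Conversely, the true $U$ is bounded on the disc. We conclude that

$$U\text{ has no pole in }|p|\le1\iff Q\in\mathbb C\,Q^*. \tag{9}$$

For $c=1$, we have $\chi=1$ and $Q^*=1-\rho$, and all the probabilities are expressible by square roots.

## 3. Generating Functions

Here $\omega\ne0$ and $Q=Q^*$. In terms of

$$\kappa\equiv\frac{\lambda_1\mu_1}{\omega^2},\qquad b\equiv\frac{\lambda_1+s+c\mu_2}{\omega},\qquad \zeta\equiv\frac{\omega z}{\mu_1},$$

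the equation $H_j=0$ becomes

$$\kappa\zeta^2-(b+k)\zeta+k=0. \tag{10}$$

Its discriminant vanishes at the two points

$$b=\kappa-(\sqrt\kappa\pm\sqrt k)^2. \tag{11}$$

### 3.1. Degree

Consider a non-empty product of the discriminants for distinct $k\in\{1,\dots,c\}$. The point (11) with the largest $k$ and the plus sign is a simple zero, so the product is not a square. Hence $\mathbb L\equiv\mathbb C(p,z_0,\dots,z_{c-1})$ has degree $2^c$ over $\mathbb C(p)$. Its automorphisms exchange $z_j$ with $z_j^+$, independently for each $j$. We call each of the $2^c$ choices of roots a *sheet*.

By (6) and (7), $G$ is a rational function of $z$ over $\mathbb L$, with no pole at any $z_j$. We claim that it has a pole at every $z_j^+$. Only term $j$ of (6) can be singular there, and $\theta(z_j^+)\not\equiv1$. Put $z=z_j^+$ and let $p\to-\infty$. Then $z\to\infty$, $\theta\to0$ and $U\to0$, while $p/z$ stays bounded. It follows that

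$$\Psi^{[j]}(\theta)/z\to(\Lambda Q^*)^{[j]}(0)>0,$$

which proves the claim.

An automorphism that fixes every $g_m$ fixes $G$, and so preserves its set of poles. It can therefore exchange no pair $z_j,z_j^+$. Thus the $g_m$ generate $\mathbb L$ over $\mathbb C(p)$.

### 3.2. Genus

The R-integrals of [15] come from a rational substitution for $p$ that makes all the $g_m$ rational. By Lüroth's theorem, such a substitution exists exactly when $\mathbb L$ has genus zero.

Let $n_{\rm br}$ be the number of distinct points (11). Each has $2^{c-1}$ simple ramification points above it, and infinity is unramified. The Riemann–Hurwitz formula gives the genus as $1+2^{c-2}(n_{\rm br}-4)$.

The $c$ points with the plus sign, and the point with $k=1$ and the minus sign, are all distinct. So $n_{\rm br}\ge c+1$, and the genus is positive for $c\ge3$. For $c=2$, it is zero exactly when two of the four points coincide, that is, when $2\sqrt\kappa=\sqrt2\pm1$. We have established the following.

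**Result 1.** *For all stable rates with $\mu_1\ne\mu_2$, the functions $g_m(p)$ generate an extension of $\mathbb C(p)$ of degree exactly $2^c$. A non-constant rational substitution for $p$ makes them all rational if and only if $c=1$, or*

$$c=2\quad\text{and}\quad 4\lambda_1\mu_1=(3\pm2\sqrt2)(\mu_1-\mu_2)^2 .$$

## 4. Spectral Curve

We turn to the constants $Q^*$, and assume henceforth that $c\ge2$. Let us substitute

$$y=\frac{\mu_2}{\mu_1}(1+t),\qquad p=\frac{\mu_2}{\omega}\,q,\qquad t_j\equiv\frac{\zeta_j}{1-\zeta_j},$$

where $\zeta_j$ solves (10). Up to constant factors, the left sides of (7) become

$$(q-t_j)\,U^{[j]}(t_j)-\zeta_jU^{[j-1]}(t_j), \tag{12}$$

with Taylor coefficients now taken in $t$. The rates enter only through $\kappa$, $b$ and $q$, which we treat as indeterminates in this section.

In the basis $1,t,\dots,t^{c-1}$, the entry in row $j$ and column $i$ is

$$(q-\zeta_j)\binom ij t_j^{\,i-j}-\zeta_j\binom{i+1}{j}t_j^{\,i+1-j}. \tag{13}$$

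The determinant is $(q-t_0)\chi$. Here $\chi$ has been rescaled, and is monic of degree $c-1$ in $q$ over $\mathbb F\equiv\mathbb Q(\kappa,b,\zeta_0,\dots,\zeta_{c-1})$. The product of $\chi$ over the $2^c$ sheets lies in $\mathbb Q(\kappa,b)[q]$. By (10), $\zeta_j=1$ forces $b=\kappa$. This is therefore the only finite value of $b$ at which the product can have a pole.

### 4.1. Pole Order

With $\varepsilon\equiv b-\kappa$, equation (10) reads $(\zeta-1)(\kappa\zeta-k)=\varepsilon\zeta$. Both roots lie in $\mathbb Q(\kappa)[[\varepsilon]]$. One has $\zeta_j\to k/\kappa$, with $t_j$ bounded. The other has $\zeta_j\to1$ and $\varepsilon t_j\to k-\kappa$. Label a sheet by the set $S$ of indices that use the second root. There is no pole if $S$ is empty.

Otherwise, let $l\equiv\min S$. Multiply each column $i\ge l$ by $\varepsilon^{i+1-l}$, and each row $j\ge l$ by $\varepsilon^{l-j}$. This multiplies the determinant by $\varepsilon^{c-l}$. By (13), the matrix has a block triangular limit as $\varepsilon\to0$. The determinant of the first block is monic of degree $l$ in $q$. That of the second is a non-zero constant times

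$$\det\left[\binom{i+1}{j}\tau_j^{\,i+1-j}\right]_{l\le j,i<c},\qquad \tau_j\equiv(k-\kappa)\mathbf 1_{j\in S}. \tag{14}$$

We show that (14) is non-zero. It is homogeneous of degree $c-l$ in the $\tau_j$, so its coefficient of $(-\kappa)^{c-l}$ is its value at $\tau_j=\mathbf 1_{j\in S}$. Suppose that this value is zero. Then some $V\ne0$ in the span of $t^{l+1},\dots,t^c$ satisfies $V^{(j)}(\mathbf 1_{j\in S})=0$ for $l\le j<c$.

The highest non-zero derivative of $V$ is a constant. Each lower derivative, down to $V^{(l)}$, vanishes at an endpoint of $[0,1]$. By downward induction, each of these is strictly monotone on $[0,1]$ and has no zero in $(0,1)$. This contradicts $V^{(l)}(0)=V^{(l)}(1)=0$.

The determinant therefore has a pole of order exactly $c-l$. The factor $q-t_0$ accounts for one unit of this when $0\in S$. The total pole order of the product of the $\chi$ is

$$E=\sum_{l=0}^{c-1}(c-l)2^{c-1-l}-2^{c-1}=(c-1)2^c+1-2^{c-1}.$$

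It follows that

$$\Phi(b,q)\equiv(b-\kappa)^E\prod_{\rm sheets}\chi \tag{15}$$

is a polynomial over $\mathbb Q(\kappa)$, with no non-constant factor depending on $b$ alone.

### 4.2. Behaviour at Infinity

At $b=\infty$, the roots of (10) lie in $\mathbb Q(\kappa)((1/b))$. For the small root, both $\zeta_j$ and $t_j$ equal $k/b+O(b^{-2})$. For the large root,

$$\zeta_j=b/\kappa+O(1),\qquad t_j=-1-\kappa/b+O(b^{-2}).$$

We pass to the Abel–Goncharov coordinates $u_j\equiv U^{[j]}(t_j)$, by a unit triangular change of basis. Taylor's formula gives

$$U^{[j-1]}(t_j)=u_{j-1}+j(t_j-t_{j-1})u_j+\cdots,$$

where the coefficient of each later $u_i$ is a homogeneous polynomial of degree $i-j+1$ in $t_0,\dots,t_{c-1}$. By (12), $\chi$ is the characteristic polynomial of a matrix $M$, indexed by $1,\dots,c-1$, with

$$\operatorname{tr}M=\sum_{j=1}^{c-1}\bigl[t_j+j\zeta_j(t_j-t_{j-1})\bigr]. \tag{16}$$

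We draw three consequences.

(a) *Total degree.* On every sheet $M=O(b)$, so every root of $\chi$ is $O(b)$. Thus $\Phi$ has total degree $E+(c-1)2^c$, which is the number $N$ in (1).

(b) *A rational branch.* On the sheet with all roots small, $b^{1+i-j}M_{ji}\to(c-j)\mathbf 1_{i=j}$. Hence the characteristic polynomial of $bM$ tends to one with the simple roots $1,\dots,c-1$. By Hensel's lemma, $\Phi$ has a root $q\in\mathbb Q(\kappa)((1/b))$.

(c) *Distinct sheets give distinct polynomials $\chi$.* By conjugation, it suffices to compare the all-small sheet with one whose set $S$ of large roots is non-empty. On the former, (16) tends to zero. If some $j\ge1$ has $j\in S$ and $j-1\notin S$, then each such term is $-jb/\kappa+O(1)$ and the other terms are bounded. So (16) is unbounded. Otherwise $S=\{0,\dots,i\}$, and (16) tends to $-i$. In the remaining case $S=\{0\}$, the two traces differ by $\zeta_1$ times the difference of the two values of $t_0$, which is non-zero.

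### 4.3. Irreducibility

We return to $b=\kappa$, on the sheet labelled $S=\{0\}$ in Section 4.1. The polynomial $\chi$ is the determinant with row $0$ equal to $(1,t_0,\dots,t_0^{c-1})$ and the other rows given by (13). Put $q=t_0\xi/\kappa$. Multiply column $i$ by $t_0^{-i}$, and each row $j\ge1$ by $t_0^{j-1}$.

Row $0$ now consists of ones. As $\varepsilon\to0$, row $j\ge1$ retains only the entry $-k/\kappa$ in column $j-1$ and the entry $\xi/\kappa$ in column $j$. Therefore

$$(\kappa/t_0)^{c-1}\chi\;\longrightarrow\;(c-1)!\sum_{i=0}^{c-1}\frac{\xi^i}{i!}. \tag{17}$$

This is the truncated exponential familiar from Erlang's formula. Schur [13] proved that it is irreducible over $\mathbb Q$ in every positive degree. It is thus irreducible over $\mathbb Q(\kappa)$. The left side of (17) is monic in $\xi$, with coefficients in $\mathbb Q(\kappa)[[\varepsilon]]$. Hence $\chi$ is irreducible over $\mathbb Q(\kappa)((\varepsilon))$, and so over $\mathbb F$.

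By (c), the conjugates of $\chi$ are distinct, so their product is irreducible over $\mathbb Q(\kappa,b)$. By Gauss's lemma, $\Phi$ is irreducible in $\mathbb Q(\kappa)[b,q]$. Over the algebraic closure of $\mathbb Q(\kappa)$, its factors are then distinct and conjugate. The series in (b) is a root of exactly one of them, which is therefore fixed by every conjugation. So there is only one factor.

**Result 2.** *For $c\ge2$ and transcendental $\kappa$, the plane curve $\Phi(b,q)=0$ is absolutely irreducible and has degree $N=(4c-5)2^{c-1}+1$.*

## 5. Algebraic Degree

The rates are now generic, except in the limit taken in Section 5.3.

### 5.1. Galois Group

Set $v\equiv\mu_2/\omega$. As $p$ varies, the point $(b,q)$ traces the line

$$b=A-Bq,\qquad B\equiv\frac{\lambda_2\mu_2}{\omega^2},\qquad A\equiv\frac{\kappa}{v+1}+\frac Bv+cv. \tag{18}$$

We have $\mathbb K=\mathbb Q(\kappa,B,\omega,v)$, and $A$ is a rational function of degree three in $v$. Thus $\kappa,A,B,\omega$ are algebraically independent, and $\mathbb K$ has degree three over the field that they generate. Let $\Pi(p)\in\mathbb K[p]$ be the restriction of $\Phi$ to the line (18).

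We use the monodromy theorem for generic line sections [2, Ch. III, §1], with monodromy and Galois groups identified as in [10]. It states that if $\Phi\in\mathbb C[b,q]$ is irreducible of degree $N\ge2$, and $A,B$ are indeterminates, then $\Phi(A-Bq,q)$ has Galois group $S_N$ over $\mathbb C(A,B)$.

By Result 2, the group is therefore $S_N$ over $\mathbb Q(\kappa,A,B,\omega)$. Over $\mathbb K$, it is a subgroup of index one or three. Since $N\ge7$, there is no subgroup of index three. Hence

$$\operatorname{Gal}(\Pi/\mathbb K)=S_N. \tag{19}$$

### 5.2. Boundary Conditions

Let $p_1,\dots,p_N$ be the roots of $\Pi$. Each has degree $N$ over $\mathbb K$. None is therefore equal to $0$ or $1$, to a branch point, or to the point $b=\kappa$. Nor is any a zero of $p-z_0\theta_0$ on any sheet. At such a zero $z_0=\mu_1p/(\mu_2+\omega p)$, and (8) shows that $p$ has degree at most two.

Since $p_i$ is a simple root, $\chi$ vanishes there on exactly one sheet, and does so simply. On that sheet, the matrix of (7) has rank $c-1$ at $p_i$. Solvability of (7) is then a single linear condition

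$$\ell_i(Q)=0.$$

By Cramer's rule, this is also the condition for $U$ to have no pole there. Uniqueness of the sheet implies that $\ell_i$ may be taken over $\mathbb K(p_i)$. It also implies that the Galois group permutes the $\ell_i$, up to scalars, as it permutes the $p_i$.

Let $I$ index the zeros of $\chi$ in $|p|\le1$ on the original sheet. Then (9) states that

$$\bigcap_{i\in I}\ker\ell_i=\mathbb C\,Q^*. \tag{20}$$

The whole family $\ell_1,\dots,\ell_N$ thus has rank $c-1$ or $c$.

### 5.3. Limiting Case

We exclude rank $c-1$ by passing to equal service rates. If the rank were $c-1$, the line $\mathbb CQ^*$ would be Galois invariant. By (4), the coefficients of $Q^*$ would then lie in $\mathbb K$.

Any two generic rate vectors are related by a field isomorphism, which carries one family $\{\ell_i\}$ to the other. The same rational functions would therefore give $Q^*$ at all generic rates. By continuity, these identities, with denominators cleared, would hold at all stable rates. In lowest terms, no denominator is divisible by $\omega$, since its numerator would be too. We could then fix $\mu_1=\mu_2=\mu$ and $\lambda<c\mu$ so that $Q^*$ is a rational function of $\lambda_2\in(0,\lambda)$.

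For equal rates $\theta\equiv1$. Choose $p\in(0,1)$ with $\lambda p^2-(\lambda+c\mu)p+(c-1)\mu=0$. This $p$ does not depend on $\lambda_2$, and it gives $z_1=p$. Rows $1$ and $0$ of (7) become

$$-p\,U(1,1)=(p\Lambda Q^*-h)^{[1]}(1),\qquad (p-z_0)U(1,1)=\lambda(z_0-1)Q^*(1,1).$$

The first equation makes $U(1,1)$ rational in $\lambda_2$. Since $U(1,1)>0$, the second does the same for $z_0$. The discriminant of $H_0$, namely

$$(\lambda+c\mu-\lambda_2p)^2-4c\mu(\lambda-\lambda_2),$$

would then be a square in $\mathbb R(\lambda_2)$. But this quadratic in $\lambda_2$ has discriminant $16c\mu(1-p)(c\mu-\lambda p)\ne0$, which is a contradiction.

The rank is therefore $c$. By (19), the Galois group is transitive on subsets of size $c$. We conclude that *any $c$ of the forms $\ell_i$ are linearly independent.* With (20), this gives $|I|=c-1$. It also shows that the Galois conjugates of $Q^*$ span the whole $c$-dimensional space of trial forms.

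### 5.4. Results

Let $\mathbb K_{\rm rad}$ be the field of numbers obtainable from the rates by arithmetic operations and extraction of roots. By (19), the Galois group of $\Pi$ over $\mathbb K_{\rm rad}$ is $A_N$, which is still transitive on subsets of size $c-1$. A linear form over $\mathbb K_{\rm rad}$ that vanishes at $Q^*$ thus vanishes at all its conjugates, and so is zero.

Now consider a quantity

$$\varphi=\mathcal A(Q^*)/\mathcal B(Q^*), \tag{21}$$

where $\mathcal A$ and $\mathcal B$ are linearly independent linear forms over $\mathbb K_{\rm rad}$. If $\varphi$ lay in $\mathbb K_{\rm rad}$, then $\mathcal A-\varphi\mathcal B$ would be a non-zero form over that field vanishing at $Q^*$. Hence $\varphi\notin\mathbb K_{\rm rad}$.

On the other hand, $\varphi$ is fixed by the stabilizer of $I$. Since $1\le c-1<N/2$, this stabilizer is a maximal subgroup of index $d_c$, both in $A_N$ and in $S_N$. So $\varphi$ has degree exactly $d_c$ over $\mathbb K_{\rm rad}$. If the two forms are defined over $\mathbb K$, then $\varphi$ also has degree $d_c$ over $\mathbb K$, with Galois group $S_N$.

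The quantities of interest are all ratios of linear forms evaluated at $Q^*$. Using Little's law for the mean waiting times $W_1,W_2$, we have

$$P_{\rm NW}=\frac{\mathcal N}{\mathcal M},\qquad f(n,m)=\frac{[p^nz^m]G}{\mathcal M-\mathcal N},\qquad f_{\rm lo}(n)=\frac{[p^n]G(1,p)}{\mathcal M-\mathcal N},$$

$$W_1=\frac{\partial_zG(1,1)}{\lambda_1\mathcal M},\qquad W_2=\frac{\partial_pG(1,1)}{\lambda_2\mathcal M}. \tag{22}$$

These forms are defined for every trial $Q$, because $\chi(0)\chi(1)\ne0$. Their coefficients are rational in the rates and in the $z_j(0)$ or $z_j(1)$, and so lie in $\mathbb K_{\rm rad}$. Those of $\mathcal M$ and $\mathcal N$ lie in $\mathbb K$. The Appendix verifies that each numerator is linearly independent of its denominator.

The marginal PGF can be treated as well. Take $i\notin I$, so that $\ell_i(Q^*)\ne0$. Then $U$ has a pole at $p_i$ on exactly one sheet, and its residue is a null vector of (12). Let $(b_i,q_i)$ be the corresponding point of the curve. Both $q_i$ and the null vector, up to scale, are algebraic over $\mathbb Q(\kappa,b_i)$.

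Suppose that the residue vanished at $y=1$, that is, at $t=1/v$. Then $v$ and $p_i=vq_i$ would be algebraic over $\mathbb Q(\kappa,b_i)$. So would $B$, because $b_i=\kappa/(v+1)+cv+B(1-p_i)/v$. This contradicts the independence of $\kappa,v,B$. Thus $g_{\rm lo}$, a constant multiple of $U(1,1)$, has a pole at $p_i$ on exactly one sheet. No non-trivial automorphism of $\mathbb L$ over $\mathbb C(p)$ can fix it.

Finally, the minimal polynomial of $P_{\rm NW}$ is the same at all generic rates, since all subsets of size $c-1$ are conjugate. After clearing denominators, it vanishes at $P_{\rm NW}$ for all stable rates, by continuity. The quantitative form of Hilbert's irreducibility theorem [7] states that a polynomial with four parameters keeps its Galois group at all but $o(T^4)$ integer points of $[1,T]^4$. The stable points form a positive proportion of this box. Collecting these conclusions, we obtain the main result.

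**Result 3.** *Let $c\ge2$, and let $N$ and $d_c$ be given by (1). For stable generic rates:*

1. *$P_{\rm NW}$ has degree exactly $d_c$ over $\mathbb K$, and its minimal polynomial has Galois group $S_N$.*
2. *Each of $P_{\rm NW}$, $W_1$, $W_2$, $f(n,m)$ and $f_{\rm lo}(n)$, for all $n,m\ge0$, has degree exactly $d_c$ over $\mathbb K_{\rm rad}$. In particular, none is expressible by radicals.*
3. *$g_{\rm lo}(p)$ has degree exactly $2^c$ over $\mathbb C(p)$.*

*Moreover, among stable integer rate vectors in $[1,T]^4$, the proportion for which $P_{\rm NW}$ has degree $d_c$ and Galois group $S_N$ over $\mathbb Q$ tends to one as $T\to\infty$.*

## 6. Numerical Example

A small instance provides a test of (1) that does not rely on Sections 4 and 5. Take

$$c=2,\qquad \lambda_1=\lambda_2=\mu_2=1,\qquad \mu_1=2.$$

Then $\theta(z)=1/(2-z)$ and $\chi=p-z_1(2\theta_1-\theta_0)$, which changes sign on $(0,1)$. At a zero of $\chi$, put $w\equiv2/z_1$. This gives

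$$p=5-w-\frac2w,\qquad \theta_1=\frac{w}{2(w-1)},\qquad \theta_0=\frac{(w-2)(w^2-4w+1)}{2(w-1)}.$$

The equation $H_0(z_0)=0$ reads $(2-p)\theta_0(2\theta_0-1)=1$, which becomes

$$R(w)\equiv w^7-14w^6+77w^5-211w^4+300w^3-207w^2+54w-4=0. \tag{23}$$

Modulo $3$, $R$ is the product of the irreducible polynomials $w^2+w+2$ and $w^5+2w^2+w+1$. Any factorization over $\mathbb Z$ must therefore include a monic quadratic congruent to the first. Its values at $w=0,1,2,3$ must divide $4$, since $R=-4$ at each of these points. This leaves only $w^2-2w-1$ and $w^2-5w+2$. They are excluded by $R(5)=716$ and $R(-1)=-868$, respectively.

Thus $R$ is irreducible of prime degree. Its Galois group contains an element of cycle type $(2,5)$, and hence a transposition. The group is therefore $S_7$.

Write $Q^*=\alpha x+\beta y$. Equations (2) and (4) give $P_{\rm NW}=(4\alpha+3\beta)/(12\alpha+8\beta)$. With $\eta\equiv1+4\theta_0-4\theta_0^2$, solvability of (7) requires

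$$\alpha\left[1+\frac{z_1\theta_0(2\theta_0+3)}{\eta}\right]=\beta\left[\frac52-z_1(1+2\theta_1)-\frac{z_1\theta_0(2\theta_0-1)(4\theta_0+1)}{2\eta}\right].$$

The relevant root is $w\approx4.32173$, which gives $\beta/\alpha\approx2.0197$. The polynomial $R$ has another root in $(1/10,1/8)$. There $z_1>16$, $-1/14<\theta_1<0$ and $1/2<\theta_0<1$, so the two brackets have opposite signs. The positive number $\beta/\alpha\in\mathbb Q(w)$ thus has a negative conjugate, and is irrational. It follows that

$$P_{\rm NW}\approx0.3572$$

has degree $7=d_2$ over $\mathbb Q$, and cannot be expressed by radicals.

## 7. Conclusions

For general unequal service rates, formulas in radicals of the kind found in [15] exist for one server and for no larger number of servers. For generic rates and $c\ge2$, the quadratic equation for the marginal PGF is replaced by one of degree $2^c$, and Erlang's rational formula by an equation of degree $2^{c^2+O(c)}$. Both degrees are exact.

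These bounds do not obstruct numerical work, which needs only $c-1$ of the $N$ roots of $\Pi$. It remains open to classify the special unequal rates at which the Galois group becomes solvable.

## Appendix. Test Solutions

We verify that the two forms in each ratio of (22) are linearly independent. A $2\times2$ minor of their coefficients is a meromorphic function on the connected stability region, and is algebraic over the rational functions of the rates with coefficients in $\mathbb Q$. If it is not identically zero, its minimal polynomial has a non-zero constant term, so it cannot vanish at generic rates. It therefore suffices to prove independence at leading order as $\lambda_1\to0$, for some values of the other rates.

Take $\mu_2=1$, $\mu_1=\mu$ and $\lambda_2=\rho<1$. At $\lambda_1=0$ and $\mu=1$, the system (7) is triangular. It has $\chi=\prod_{j\ge1}(p-z_j)$, which is non-zero at $p=0$ and $p=1$. At $\lambda_1=0$, these two values of $\chi$ are rational in $\mu$, so they are non-zero for all large $\mu$. The argument of Section 2.2 then shows that $F$ is holomorphic in $(\lambda_1,z,p)$ for small $\lambda_1$, for $|z|\le1$, and for $p$ near $0$ or $1$.

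Write $F=\sum_{r,m}F_{rm}\lambda_1^rz^m$. For $m\ge1$, equation (3) gives

$$(s+\Gamma)F_{rm}-x\delta F_{r,m+1}=F_{r-1,m-1}-F_{r-1,m}.$$

For $|p|\le1$, the operator $(s+\Gamma)^{-1}x\delta$ does not increase the norm $\|\Gamma P\|_1$ of a form $P$. Also, $F_{rm}\to0$ as $m\to\infty$. Induction on $r$ now yields

$$F_{rm}=0\quad(m>r),\qquad F_{mm}=(s+\Gamma)^{-m}F_{00}. \tag{24}$$

At $\lambda_1=0$, consider trial solutions with at most one high-priority client, who is in service. Let $a_n$ and $e_n$ be the weights of the states with and without that client, when $n$ low-priority clients are in the system. With $a_{-1}=0$, the balance equations reduce to

$$[\rho+\mu+\min(n,c-1)]a_n=\rho a_{n-1}+\min(n+1,c-1)a_{n+1},$$

$$\rho(a_n+e_n)=\min(n+1,c-1)a_{n+1}+\min(n+1,c)e_{n+1}. \tag{25}$$

Any choice of $a_0,e_0$ gives a solution of at most geometric growth. For this solution,

$$F_{00}=a(p)\,xy^{c-1}+e(p)\,y^c,\qquad a(p)\equiv\sum_na_{c-1+n}p^n,\qquad e(p)\equiv\sum_ne_{c+n}p^n,$$

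where the series are continued as rational functions.

The first test solution has $a_0=0$. It is the ordinary M/M/$c$ law, and does not depend on $\mu$.

The second has $e_0=-a_0$, and is scaled so that $a_{c-1}=1$. By (25), $a_n$ has exact order $\mu^{n-c+1}$ as $\mu\to\infty$. Moreover, $e_n=-a_n$ for $n<c$, while $e_n\sim-(c-1)a_n/c$ for $n\ge c$. Consequently,

$$\mathcal N=-1,\qquad \mathcal M\to-\frac1{c-\rho}.$$

Summing (25) gives

$$[s+\mu+(c-1)(1-1/p)]\,a(p)=\rho a_{c-2}-\frac{c-1}p,\qquad e(p)=[1-a(p)]\,\frac{c-1-\rho p}{p(c-\rho p)}.$$

In particular, $a(p)\to0$ uniformly near $p=1$.

We now compare the values that each ratio in (22) takes on the two test solutions as $\mu\to\infty$.

- For $P_{\rm NW}$, the first value is less than one. The second tends to $c-\rho>1$.
- For $f(n,m)$, equation (24) shows that the numerator, divided by $\lambda_1^m$, tends to $[p^n]\{(s+c)^{-m}e(p)+(s+c-1+\mu)^{-m}a(p)\}$. The first value is independent of $\mu$. The second has exact order $\mu^{n+1}$, owing to the term $e_{c+n}$. At $\lambda_1=0$, the ratio for $f_{\rm lo}(n)$ coincides with the case $m=0$.
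- For $W_1$, equation (24) gives $[e(1)/c+a(1)/(c-1+\mu)]/\mathcal M$. The first value is positive. The second tends to $-(c-1-\rho)/c<0$.
- For $\lambda_2W_2$, the ratio is $[a'(1)+e'(1)]/\mathcal M$. The first value is the M/M/$c$ mean queue length, which tends to zero with $\rho$. The second tends to $c-1-\rho+\rho/(c-\rho)$, which is near $c-1$ for small $\rho$.

In every case, the two values differ for small $\rho$ and large $\mu$. The two forms are therefore linearly independent.
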